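# Sharp rates for discretizing smooth densities ignoring dependence structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous node $Y$ of a Bayesian network is often replaced by a discrete one with $h$ bins. Marella, Mezzini and Vicard (2015) choose the bins with the help of a discrete parent $X$. In their simulations this gives a smaller joint Kullback-Leibler loss than the bins that are optimal for the marginal of $Y$. We determine the size of this improvement as $h\to\infty$, for smooth positive densities on a compact interval. Their algorithm, with exact minimization, has loss $O(h^{-2})$.

Suppose that the critical points of the marginal are nondegenerate and that $P(X\mid Y=y)$ has nonzero derivative at one of them. Then the marginal bins have loss of order $h^{-9/5}$, however weak the dependence, and we find the exact limit when the critical points are interior. If the marginal loss may exceed its optimum by a factor $1+\varepsilon\le2$, the least joint loss has order $h^{-2}(\varepsilon+1/h)^{-1/5}$. Finally, if $Y$ is truncated normal given each of $T\ge2$ states, with degenerate critical points allowed, the slowest possible rate is exactly $h^{-9/(4T+1)}$.

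**JEL Classification:** C100, C140.

**Keywords:** Discretization, Kullback-Leibler divergence, Bayesian networks, Quantizer mismatch.

## 1 Introduction

Many algorithms for Bayesian networks (BN) operate on probability tables, so a continuous variable must first be cut into bins. The bins can be selected together with the graph (Friedman and Goldszmidt (1996); Monti and Cooper (1998); Chen et al. (2017)). When the graph is known, a natural criterion is the Kullback-Leibler (KL) divergence between the density and its piecewise constant version (Kozlov and Koller (1997)). This criterion is also applied to one marginal at a time (Neil et al. (2007)).

Marella et al. (2015) ask what is gained by using a discrete parent $X$ of the continuous variable $Y$. They compute an optimal discretization for each state of $X$, pool the cut points, and select a sequence $\beta_p$ from the pool. Their benchmark is the sequence $\beta_m$ that is optimal for the marginal of $Y$. In terms of the joint loss $KL$, the gain is the percentage variation

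$$PV=100\,\big(1-KL(\beta_p)/KL(\beta_m)\big).$$

In their simulations $PV$ grows from 0 to 65 with the strength of the dependence. They do not determine how large it can be.

This is a mismatch problem, since bins designed for one loss are judged by another. Optimal cells for a single density are well studied (Kogure (1987); Kanazawa (1992)). Under integrability conditions, the loss of a mismatched quantizer is given by the integral of Bennett (1948), see Bucklew (1984). Graf et al. (2008) prove, for a change of distortion exponent, that such an integral is a lower bound, so that the optimal rate is lost when it is infinite. They also give upper estimates, but their exact limit concerns a case where the integral is finite. Misra et al. (2011) point out that high-resolution analysis fails where the density of cut points vanishes.

In the present problem the density of cut points vanishes at every interior mode, and Bennett's integral typically diverges. We know of no earlier determination of the resulting rate or constant.

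In this paper we assume that the densities are smooth and positive on a compact interval, and that the marginal has critical points, all of finite order. Let $q\ge2$ be the largest order, and suppose that $P(X\mid Y=y)$ has nonzero derivative at a critical point of that order. With $h$ bins and exact minimization we prove that

$$KL(\beta_p)\asymp h^{-2},\qquad KL(\beta_m)\asymp h^{-9/(2q+1)}.$$

Hence $PV\to100$. The lower bound extends, with a matching construction, to sequences that are only approximately optimal for the marginal. When $q$ is even and the points of order $q$ are interior, we identify the limiting position of each cut near these points, which gives the exact constant. For truncated normal conditionals with $T\ge2$ states, we show that the slowest rate is $h^{-9/(4T+1)}$.

Section 2 contains the general results and Section 3 the Gaussian ones. Section 4 discusses their meaning and limits.

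## 2 Marginal discretization and its joint loss

Let $X$ have states $t=1,\dots,T$ and let $Y$ take values in $[a,b]$. Write $f(t,y)$ for the joint density and $g(y)=\sum_tf(t,y)$ for the marginal. Throughout this section we assume the following.

**(A)** Each $f(t,\cdot)$ is positive and infinitely differentiable on $[a,b]$. The set $Z$ of zeros of $g'$ is nonempty, and every $z\in Z$ has finite *order* $q_z=\min\{j\ge2:g^{(j)}(z)\ne0\}$.

Then $Z$ is finite and $g$ is constant on no interval. Put

$$q=\max_{z\in Z}q_z,\qquad \gamma=\frac3{2q+1},\qquad s(y)=\operatorname{dist}(y,Z).$$

The positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $f$ and may change from line to line.

For $u,v>0$, Taylor's formula gives

$$d(u,v):=u\log\frac uv-u+v=\frac{(u-v)^2}{2\xi}\quad\text{for some $\xi$ between $u$ and $v$.}\tag{1}$$

If a positive function $\psi$ has mean $\psi_I$ on an interval $I$, let $e_\psi(I)=\int_Id(\psi,\psi_I)$. We have $\int_Id(\psi,v)=e_\psi(I)+|I|\,d(\psi_I,v)$. Therefore splitting an interval never increases the total of $e_\psi$, and it strictly decreases it if and only if the two new means differ.

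A *discretization sequence* $\beta$ is a finite set of cuts, containing $a$ and $b$, that divides $[a,b]$ into bins. Its joint and marginal KL losses are the following sums over the bins:

$$KL(\beta)=\sum_I\sum_te_{f(t,\cdot)}(I),\qquad L(\beta)=\sum_Ie_g(I).$$

Let $E(h)$ be the minimum of $L$ over sequences with at most $h$ bins, which exists by compactness. We denote by $\beta_m$ *any* minimizer. Since some split of each bin lowers $L$, the sequence $\beta_m$ has exactly $h$ bins, and adjacent bins have different means of $g$.

Expanding a smooth positive $\psi$ to first order and using (1), we obtain, uniformly in $I$ and $y\in I$,

$$e_\psi(I)=|I|^3\Big(\frac{\psi'(y)^2}{24\,\psi(y)}+O(|I|)\Big).\tag{2}$$

Thus, if $w(y)$ is the length of the bin containing $y$,

$$KL(\beta)=\frac1{24}\int_a^bw^2\,\big(J+O(w)\big)\,dy,\qquad J(y)=\sum_t\frac{(\partial_yf(t,y))^2}{f(t,y)}.\tag{3}$$

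Writing $f(t,y)=g(y)P(t|y)$ shows that

$$J=\frac{g'^2}g+g\sum_t\frac{(\partial_yP(t|y))^2}{P(t|y)}.$$

At $z\in Z$, the condition $J(z)>0$ therefore says that some $P(t|y)$ has nonzero derivative. It allows arbitrarily weak dependence, as with $P(1|y)=1/2+\eta y$ for $T=2$ and small $\eta\neq0$.

We first settle the rate of the algorithm of Marella et al. (2015), applied to $f$ itself. Estimated densities are treated in Corollary 6. Let $\beta^t$ be an optimal sequence with at most $h$ bins for $f(t,\cdot)$, and let $U=\bigcup_t\beta^t$. Let $\beta_p$ minimize $KL$ among the subsequences of $U$ with at most $h$ bins. Denote by $\pi_n$ the sequence with $n$ bins of equal length.

**Proposition 1.** *For $h\ge2$ we have $KL(\beta_p)\le KL(\pi_h)+KL(\pi_{\lfloor h/2\rfloor})$, and this inequality needs no smoothness. Under (A), $KL(\beta_p)\asymp h^{-2}$, and every sequence with at most $h$ bins has $KL\ge ch^{-2}$.*

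*Proof.* Since $U$ refines each $\beta^t$, we have $KL(U)\le KL(\pi_h)$. Replace each cut of $\pi_{\lfloor h/2\rfloor}$ that is not in $U$ by its two neighbours in $U$. The result has at most $h$ bins, each of which is a bin of $U$ or lies inside a bin of $\pi_{\lfloor h/2\rfloor}$. This proves the inequality, and (3) gives the upper bound.

For the lower bound, by (2) there is a fixed interval $W$ whose subintervals $I$ all have joint loss at least $c|I|^3$. If $W$ is cut into at most $h$ pieces, the cubes of their lengths sum to at least $|W|^3/h^2$. □

The analysis of $\beta_m$ has three steps.

**Step 1** Introduce a measure in which the marginal loss of a bin is comparable to the cube of its size, and use it to control optimal and nearly optimal sequences.

**Step 2** Deduce matching lower and upper bounds for the joint loss.

**Step 3** Magnify $\beta_m$ near a critical point and identify the limit.

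### 2.1 Step 1

Define

$$\mu(I)=\int_I\Big(\frac{g'^2}{24\,g}\Big)^{1/3}dy,\qquad M=\mu([a,b]).$$

This is the classical cube-root law for the density of cuts. What matters here is that part (i) below holds for all intervals, including those that contain a critical point.

**Lemma 2.**

*(i) There are $c_0,C_0>0$ such that $c_0\mu(I)^3\le e_g(I)\le C_0\mu(I)^3$ for every interval $I$.*

*(ii) $e_g(I)/\mu(I)^3\to1$ uniformly as $|I|/\operatorname{dist}(I,Z)\to0$.*

*(iii) $\mu(I)\ge c\,|I|\max\{|I|,s(y)\}^{1/\gamma-1}$ for every $y\in I$.*

*Proof.* Take any intervals $I_n=[y_n,y_n+w_n]$. For (i) and (ii) it suffices to find a subsequence along which $e_g(I_n)/\mu(I_n)^3$ has a limit in $(0,\infty)$, equal to 1 in the situation of (ii).

We may assume that the endpoints converge. If the limit interval has positive length, which cannot happen in (ii), the claim follows by continuity. Otherwise $I_n$ shrinks to a point $z$. Write $g'(y)=(y-z)^k\chi(y)$, where $k\ge0$, $\chi$ is continuous and $\chi(z)\neq0$.

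Put $\sigma_n=\max_{y\in I_n}|y-z|$. The affine functions $u\mapsto(y_n+w_nu-z)/\sigma_n$ have supremum norm 1 on $[0,1]$. Along a subsequence they converge to a nonzero affine function $\ell$. Let $G$ be a primitive of $\chi(z)\ell^k$ with mean zero on $[0,1]$. Then $g'(y_n+w_nu)/\sigma_n^k\to G'(u)$ uniformly, and by (1)

$$\frac{e_g(I_n)}{\mu(I_n)^3}\longrightarrow\frac{12\int_0^1G^2}{\big(\int_0^1|G'|^{2/3}\big)^3}\in(0,\infty).$$

In (ii), either $k=0$, or $z\in Z$ and $w_n/\sigma_n\to0$. In both cases $G'$ is constant and the limit is 1.

For (iii), note that $1/\gamma-1=2(q-1)/3$, so the density of $\mu$ is at least $c\,s^{1/\gamma-1}$. On at least half of $I$ we have $s\ge|I|/(4\#Z)$. If $s(y)\ge2|I|$, then also $s\ge s(y)/2$ on all of $I$. □

The next lemma bounds bins through the increments of $E$. This device is used for quantizers by Graf et al. (2008, proof of Theorem 2).

**Lemma 3.**

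*(i) $E(h)\asymp h^{-2}$, and $E(h-1)-E(h)\le Ch^{-3}$ for $h\ge2$.*

*(ii) Every bin $I$ of $\beta_m$ has $\mu(I)\le C/h$.*

*(iii) Let $\beta$ have at most $h$ bins and $L(\beta)\le(1+\varepsilon)E(h)$. Then every interval $W$ contains at most $C(1+\varepsilon h+h\mu(W))$ cuts of $\beta$.*

*Proof.* By Lemma 2(i), convexity gives $E(h)\ge c_0M^3/h^2$, and bins of equal measure give $E(h)\le C_0M^3/h^2$. Some two adjacent bins of $\beta_m$ have total measure at most $M/\lfloor h/2\rfloor$. Merging them completes the proof of (i).

Fix an integer $k$ with $C_0/k^2\le c_0/2$. Splitting a bin $I$ of $\beta_m$ into $k$ parts of equal measure shows that

$$\tfrac12c_0\,\mu(I)^3\le E(h)-E(h+k)\le Ch^{-3}.$$

This proves (ii). Choosing a bin with $\mu(I)\ge M/h$, we also get

$$E(h)-E(h+k)\ge ch^{-3}\qquad(h\ge1).\tag{4}$$

For (iii), let $n$ be the number of cuts interior to $W$. We may assume $n\ge8k$. Add the endpoints of $W$ to $\beta$, delete the $n$ cuts, and divide $W$ into $\lfloor n/2\rfloor-1$ bins of equal measure. The new sequence has at most $h-\lceil n/2\rceil$ bins. Applying (4) $\lfloor n/(2k)\rfloor$ times, we obtain

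$$E(h)+cnh^{-3}\le E(h-\lceil n/2\rceil)\le(1+\varepsilon)E(h)+C\mu(W)^3/n^2.$$

Hence $n\le C\varepsilon h+C(h\mu(W))^3/n^2$, which implies (iii). □

By Lemmas 2(iii) and 3(ii), the bin lengths of $\beta_m$ satisfy

$$w(y)\le C\min\{h^{-\gamma},\ h^{-1}s(y)^{1-1/\gamma}\}.\tag{5}$$

Since $2(1-1/\gamma)\le-4/3$, integration gives, for every $\rho>0$,

$$\int_{\{s\ge\rho\}}w^2\le Ch^{-2}\rho^{3-2/\gamma},\qquad\int_a^bw^2\le Ch^{-3\gamma}.\tag{6}$$

The second bound follows from the first with $\rho=h^{-\gamma}$, using $w\le Ch^{-\gamma}$ on $\{s<\rho\}$.

### 2.2 Step 2

Let $F(h,\varepsilon)$ be the least value of $KL(\beta)$ over sequences with at most $h$ bins and $L(\beta)\le(1+\varepsilon)E(h)$. Note that $3\gamma-2\le-1/5$, with equality for $q=2$.

**Theorem 4.** *Assume (A), and let $J(z)>0$ at some critical point $z$ of order $q$. Then, for large $h$, every marginal minimizer satisfies*

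$$KL(\beta_m)\asymp h^{-3\gamma}=h^{-9/(2q+1)},$$

*and, uniformly in $0\le\varepsilon\le1$,*

$$F(h,\varepsilon)\asymp h^{-2}\,(\varepsilon+1/h)^{3\gamma-2}.$$

*The upper bounds hold without the condition on $J$.*

*Proof.* Put $\delta=\varepsilon+1/h\le2$. We begin with the lower bounds. Let $W\subset[a,b]$ have an endpoint at $z$ and length $c_1\delta^\gamma$. If the constant $c_1$ is small enough, (2) shows that each subinterval $I$ of $W$ has joint loss at least $c|I|^3$. Moreover $\mu(W)\le C\delta$, because $z$ has order $q$.

By Lemma 3(iii), a sequence $\beta$ admissible for $F(h,\varepsilon)$ divides $W$ into at most $Ch\delta$ pieces. Therefore

$$KL(\beta)\ge c\,\frac{|W|^3}{(h\delta)^2}\ge c\,h^{-2}\delta^{3\gamma-2}.$$

For $\varepsilon=0$ this is the lower bound for $\beta_m$.

The upper bound for $\beta_m$ follows from (3) and (6). For $F$, let $n=\lfloor c_2\varepsilon h\rfloor$ with $c_2$ a small constant. If $n=0$, then $\delta\asymp1/h$ and $\beta_m$ attains the bound.

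If $n\ge1$, then $n\ge ch\delta$. Take a marginal minimizer with $h-2n\#Z\ge h/2$ bins. By Lemma 3(i), its marginal loss is at most $E(h)+Cnh^{-3}\le(1+\varepsilon)E(h)$, provided $c_2$ is small enough. Put $\rho=\delta^\gamma$. For each $z'\in Z$, add the $n+1\le2n$ cuts that divide $[z'-\rho,z'+\rho]\cap[a,b]$ into $n$ parts of equal length. The refined sequence is admissible, and by (3) and (6) its joint loss is at most

$$C\rho^3/n^2+Ch^{-2}\rho^{3-2/\gamma}\le Ch^{-2}\delta^{3\gamma-2}.\qquad\square$$

In particular, under the hypotheses of Theorem 4, no method can be asymptotically optimal for the marginal and also keep the joint rate $h^{-2}$. This holds even for methods that observe $X$.

For nondegenerate marginals there are only two possible rates.

**Corollary 5.** *Assume (A) with $q=2$. If $J(z)>0$ for some $z\in Z$, then $KL(\beta_m)\asymp h^{-9/5}$ and $100-PV\asymp h^{-1/5}$. Otherwise $KL(\beta_m)\asymp h^{-2}$.*

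*Proof.* The first case follows from Theorem 4 and Proposition 1. In the second case $|\partial_yf(t,y)|\le Cs(y)$. By (1) and Lemma 2(iii), the joint loss of an interval $I$ is then at most $C|I|^3\max_Is^2\le C\mu(I)^3$. Lemma 3(ii) gives the upper bound and Proposition 1 the lower bound. □

The separation persists when the bins are computed from an estimate.

**Corollary 6.** *Assume the hypotheses of Theorem 4. Let $\hat\beta_p$ and $\hat\beta_m$ be computed by exact minimization from a density $\hat f$ with $\sup|\hat f-f|\le\Delta$. If $h\to\infty$ and $h\Delta\to0$, then their losses under $f$ eventually satisfy*

$$KL(\hat\beta_p)\le Ch^{-2},\qquad KL(\hat\beta_m)\ge c\,h^{-2}(h\Delta+1/h)^{3\gamma-2}.$$

*Proof.* Both partial derivatives of $d(u,v)$ are $O(|u-v|)$ on compact subsets of $(0,\infty)^2$. Let $\hat L$ be the marginal loss computed from $\hat f$. By (1) and the Cauchy-Schwarz inequality, for every $\beta$,

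$$|\hat L(\beta)-L(\beta)|\le C\Delta\big(\sqrt{L(\beta)}+\Delta\big).\tag{7}$$

The same holds for the joint losses $\widehat{KL}$ and $KL$.

From $\hat L(\hat\beta_m)\le\hat L(\beta_m)$ and (7) we get first $L(\hat\beta_m)=O(h^{-2})$, and then $L(\hat\beta_m)\le(1+Ch\Delta)E(h)$. Theorem 4 gives the second claim. The inequality of Proposition 1, applied to $\hat f$, and (7) give $\widehat{KL}(\hat\beta_p)=O(h^{-2})$. One more use of (7) gives the first claim. □

For example, let $\hat f$ be the histogram of $N$ independent observations on $\lceil\sqrt N\rceil$ equal bins, the number of initial bins used by Marella et al. (2015). By their Theorem 1, the minimizers can be sought on this grid. Bernstein's inequality and a union bound give $\Delta\le CN^{-1/4}\sqrt{\log N}$ with probability tending to one. Hence $PV$, evaluated under $f$, tends to 100 in probability whenever $h\to\infty$ and $h=o(N^{1/4}/\sqrt{\log N})$.

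### 2.3 Step 3

By (6), the bins that matter lie at distance of order $h^{-\gamma}$ from $Z$. On this scale the individual cuts must be located. We first show that, slightly farther out, the bins have the same measure on average.

**Lemma 7.** *For every $\eta>0$ there are $n$ and $R$ with the following property. For large $h$, every block of $n$ consecutive bins of $\beta_m$ at distance at least $Rh^{-\gamma}$ from $Z$ has measure between $(M-\eta)n/h$ and $(M+\eta)n/h$.*

*Proof.* Fix $n\ge2$. By (5), a block has length at most $Cnh^{-\gamma}$. By Lemma 2(ii), we can choose $R=R(n)$ so that $|e_g(I)/\mu(I)^3-1|\le n^{-2}$ for all subintervals $I$ of the blocks in the statement.

Take two such blocks with no bin in common, of measures $n\sigma/h$ and $n\tau/h$. By Lemma 3(ii), $\sigma,\tau\le C$. Redivide the first into $n+1$ bins of equal measure and the second into $n-1$. Convexity and the optimality of $\beta_m$ give

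$$(1-n^{-2})\,n(\sigma^3+\tau^3)\le(1+n^{-2})\Big(\frac{n^3\sigma^3}{(n+1)^2}+\frac{n^3\tau^3}{(n-1)^2}\Big).$$

Since $n^3/(n\pm1)^2=n\mp2+O(1/n)$, we get $\sigma^3-\tau^3\le C/n$. By symmetry, $|\sigma-\tau|\le(C/n)^{1/3}$.

Now fix the first block. By Lemma 3, the bins closer than $Rh^{-\gamma}$ to $Z$ are $o(h)$ in number and have total measure $o(1)$. All but $O(n)$ of the other bins can be grouped into blocks that share no bin with each other or with the first block. The average of $\tau$ over these blocks is $M+o(1)$, uniformly in the first block. Thus $|\sigma-M|\le(C/n)^{1/3}+o(1)$, and it suffices to take $n$ large. □

Let $q$ be even. Denote by $A(x,x')$ the mean of $u^q$ over $[x,x']$, with $A(x,x)=x^q$. Define an increasing sequence by

$$x_0=-1,\qquad x_1=1,\qquad A(x_{j-1},x_j)+A(x_j,x_{j+1})=2x_j^q\quad(j\ge1).\tag{8}$$

There is a unique solution $x_{j+1}>x_j$, because $A(x_{j-1},x_j)<x_j^q$ and $A(x_j,\cdot)$ increases from $x_j^q$ to infinity. Scale-invariant recursions of this kind were used by Fort and Pagès (2002) for quantizers of power distributions. Here we must also determine how the two sides of the critical point are joined. Put

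$$\alpha=\lim_{j\to\infty}\frac{x_j^{1/\gamma}}j,\qquad\kappa_q=\alpha^{-3\gamma}\Big(8+2\sum_{j\ge1}(x_{j+1}-x_j)^3\Big),\qquad B_z=\Big(\frac{g^{(q)}(z)^2}{24\,g(z)\,((q-1)!)^2}\Big)^{1/3}.$$

**Theorem 8.** *Assume (A). Suppose that $q$ is even and that all critical points of order $q$ lie in $(a,b)$. Then $\alpha$ exists, and $\alpha$ and $\kappa_q$ are positive and finite. For any choice of the minimizers $\beta_m$ and every continuous function $H$ on $[a,b]$,*

$$\lim_{h\to\infty}h^{3\gamma}\int_a^bw^2H\,dy=\kappa_q\sum_{z:\,q_z=q}H(z)\Big(\frac M{\gamma B_z}\Big)^{3\gamma}.\tag{9}$$

*In particular, $h^{3\gamma}KL(\beta_m)$ converges to the right side of (9) with $H=J/24$.*

*Proof.* Fix $z$ of order $q$ and put $r=(M/(\gamma B_zh))^\gamma$. Near $z$ the density of $\mu$ is asymptotic to $B_z|y-z|^{1/\gamma-1}$. Hence the interval between $z$ and $z+ru$ has measure $(M|u|^{1/\gamma}+o(1))/h$, locally uniformly in $u$.

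Write the cuts of $\beta_m$ in increasing order as $z+ru_j^h$, with $u_0^h\le0<u_1^h$. By (5) the gaps $u_{j+1}^h-u_j^h$ are bounded. So, for each $j\in\mathbb Z$, the number $u_j^h$ is defined for large $h$ and is bounded in $h$. Every subsequence therefore has a further subsequence along which $u_j^h\to u_j$ for all $j$. We show that this limit is unique.

*Growth.* By Lemma 3(iii), $u_j\to\pm\infty$ as $j\to\pm\infty$. Given $\eta$, Lemma 7 then shows that $u_{j+n}^{1/\gamma}-u_j^{1/\gamma}$ differs from $n$ by at most $n\eta/M$ for all large $j$. The same applies on the left of $z$. Summing, and letting $\eta\to0$, gives

$$|u_j|^{1/\gamma}/|j|\to1\qquad(j\to\pm\infty).\tag{10}$$

*Stationarity.* Let an interior cut $y$ separate bins on which $g$ has means $v\ne v'$. Moving the cut while keeping the levels $v,v'$ fixed cannot lower the loss, so $d(g(y),v)=d(g(y),v')$. That is,

$$g(y)=\frac{v'-v}{\log v'-\log v}=\frac{v+v'}2+O\big((v-v')^2\big).$$

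Substitute $g(z+ru)=g(z)+g^{(q)}(z)r^qu^q/q!+O(r^{q+1})$, which holds for bounded $u$. In the limit,

$$A(u_{j-1},u_j)+A(u_j,u_{j+1})=2u_j^q\qquad(j\in\mathbb Z).\tag{11}$$

As $q$ is even, $u_j=0$ would force $u_{j-1}=u_{j+1}=0$. The whole sequence would then vanish, contrary to (10). Thus $u_0<0<u_1$.

*Symmetry.* For $j\ge1$ put $\theta_j=A(u_{j-1},u_j)/u_j^q$ and $\rho_j=u_{j+1}/u_j\ge1$. By (11) and homogeneity,

$$A(1,\rho_j)=2-\theta_j,\qquad\theta_{j+1}=A(1/\rho_j,1).$$

So $\rho_j$ is a decreasing function of $\theta_j$, and $\theta_{j+1}$ is a decreasing function of $\rho_j$.

The reflected sequence $u_j'=-u_{1-j}$ also satisfies (10) and (11), and $A(u_0',u_1')=A(u_0,u_1)$. Suppose that $u_1>u_1'$. Then $\theta_1<\theta_1'$, and by induction $\rho_j\ge\rho_j'$ for all $j\ge1$. It follows that $u_j/u_j'\ge u_1/u_1'>1$ for all $j\ge1$, which contradicts (10). The case $u_1<u_1'$ is excluded in the same way.

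Hence $u_0=-u_1$. By (8) and (11), $u_j=-u_{1-j}=u_1x_j$ for $j\ge1$. Now (10) shows that $\alpha$ exists in $(0,\infty)$ and that $u_1=\alpha^{-\gamma}$. The limit is therefore unique, and

$$\sum_{j\in\mathbb Z}(u_{j+1}-u_j)^3=\kappa_q.$$

This sum is finite by the second bound in (6) and Fatou's lemma.

*Summation.* Fix $R$ and split the integral in (9) into three parts.

- By (6), the set $\{s\ge Rh^{-\gamma}\}$ contributes at most $C\sup|H|\,R^{3-2/\gamma}h^{-3\gamma}$ in absolute value, where $3-2/\gamma<0$.
- Within distance $Rh^{-\gamma}$ of a critical point of order $q'<q$, the bins satisfy $c|I|^{(2q'+1)/3}\le\mu(I)\le C/h$. There $w=o(h^{-\gamma})$, and the contribution is $o(h^{-3\gamma})$.
- Within distance $Rh^{-\gamma}$ of a point $z$ of order $q$, substitute $y=z+ru$. The function $w(z+ru)/r$ converges boundedly, almost everywhere, to the length of the limiting bin that contains $u$.

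Letting first $h\to\infty$ and then $R\to\infty$ proves (9), because $h^{3\gamma}r^3=(M/(\gamma B_z))^{3\gamma}$. Finally, the error term in (3) is $O(h^{-4\gamma})$ by (5) and (6). □

For $q=2$, recursion (8) reads

$$x_{j-1}^2+x_{j-1}x_j+x_jx_{j+1}+x_{j+1}^2=4x_j^2.$$

Thus, when all critical points are nondegenerate and interior, every mode in $(a,b)$ is asymptotically at the centre of a bin. Up to scale, the cuts around it tend to $\pm1$, $\pm(\sqrt{17}-1)/2$, and so on. Numerical evaluation, which no proof uses, gives $\alpha\approx1.108$ and $\kappa_2\approx8.84$.

## 3 A study of Gaussian models

We call $f$ *conditionally normal* if each $f(t,\cdot)$ is a positive multiple of a normal density, restricted to $[a,b]$. The means and variances are arbitrary. The next result gives the largest improvement in rate that is possible over the marginal benchmark in this class.

**Theorem 9.** *Let $T\ge2$. Every conditionally normal model with $T$ states satisfies $KL(\beta_m)=O(h^{-9/(4T+1)})$, with a constant depending on the model. If $a<0<b$, there is such a model, with all variances equal to one, for which*

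$$KL(\beta_m)\asymp h^{-9/(4T+1)},\qquad KL(\beta_p)\asymp h^{-2}.$$

*Proof.* If $g'$ has no zero in $[a,b]$, then $e_g(I)\ge c|I|^3$ by (1). Hence $KL(\beta_m)\le CL(\beta_m)\le CL(\pi_h)=O(h^{-2})$. Otherwise (A) holds, since $g$ is analytic and not constant. By Theorem 4 it then suffices to prove $q\le2T$. We regard $g$ as a function on the whole line.

We claim that, for every $K>0$, a positive combination of $T$ normal densities minus $K$ has at most $2T$ sign changes. We adapt an induction of Kalai et al. (2010). It rests on the fact that convolution with a normal density does not increase the number of sign changes of a bounded measurable function (Karlin (1968)).

The claim is trivial with no components. Any finite list of sign changes survives a small perturbation, so we may assume that the variances are distinct. Let $\sigma^2$ be the smallest. Our function is the convolution of the $N(0,\sigma^2)$ density with $G-K+\nu$, where $G$ is a positive combination of $T-1$ normal densities and $\nu$ is a positive point mass.

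Spread $\nu$ uniformly over an interval so short that its height exceeds $K$. The resulting function is positive on that interval and equals $G-K$ elsewhere. It therefore has at most $2(T-1)+2$ sign changes. Convolving, and then shrinking the interval, proves the claim.

Now let $g_\tau$ be the mixture $g$ with all variances reduced by a small $\tau>0$, so that $\partial_\tau g_\tau=-\frac12\partial_y^2g_\tau$. At a critical point $z$ of order $q$, Taylor's formula gives, for bounded $u$,

$$g_\tau(z+\sqrt\tau\,u)-g(z)=\tau^{q/2}\,\frac{g^{(q)}(z)}{q!}\,\mathrm{He}_q(u)+O(\tau^{(q+1)/2}).$$

Here $\mathrm{He}_q$ is the monic Hermite polynomial for the standard normal law, which has $q$ simple real zeros. So $g_\tau-g(z)$ has at least $q$ sign changes for small $\tau$, and the claim gives $q\le2T$.

For the example, let $\xi_t$ and $\omega_t>0$ be the nodes and weights of the $T$-point Gauss quadrature for the standard normal law. Set

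$$f(t,y)\propto\omega_t\exp(\xi_ty-y^2/2).\tag{12}$$

The quadrature is exact up to degree $2T-1$. It gives the value zero to $\mathrm{He}_T^2$, whose expectation is $T!$, so it underestimates the moment of order $2T$ by $T!$. Therefore

$$g(y)=g(0)\,e^{-y^2/2}\sum_t\omega_te^{\xi_ty}=g(0)\Big(1-\frac{T!}{(2T)!}\,y^{2T}+O(|y|^{2T+1})\Big).$$

The origin thus has the maximal order $2T$. Also $J(0)=g(0)\sum_t\omega_t\xi_t^2=g(0)>0$. Theorem 4 and Proposition 1 complete the proof. □

For $T=2$, model (12) is the equal mixture of $N(-1,1)$ and $N(1,1)$ restricted to $[a,b]$, with $X$ the component label. Table 1 collects the orders. In every row $KL(\beta_p)\asymp h^{-2}$.

| Model | $q$ | $KL(\beta_m)$ | $100-PV$ | Bins $\beta_m$ needs to match $\beta_p$ with $h$ bins |
|---|---|---|---|---|
| Nondegenerate, some $J(z)>0$ | $2$ | $h^{-9/5}$ | $h^{-1/5}$ | $h^{10/9}$ |
| (12), $T=2$ | $4$ | $h^{-1}$ | $h^{-1}$ | $h^2$ |
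| (12), $T=3$ | $6$ | $h^{-9/13}$ | $h^{-17/13}$ | $h^{26/9}$ |
| (12), any $T\ge2$ | $2T$ | $h^{-9/(4T+1)}$ | $h^{-(8T-7)/(4T+1)}$ | $h^{(8T+2)/9}$ |

Table 1: *Orders of magnitude as $h\to\infty$*

Theorem 8 also applies to networks with several continuous nodes. Let $(Y_1,\dots,Y_p)$, $p\ge2$, be a nonsingular normal vector with zero means and unit variances. Let $\lambda_i$ be the multiple correlation coefficient of $Y_i$ with the other variables. Condition the vector on the cube $[-D,D]^p$, and give each coordinate the $h$ bins that are optimal for its marginal. Denote by $KL_{D,h}$ the divergence between the conditioned density and its average over the product cells.

**Corollary 10.** *For every $D>0$ the limit $K_D=\lim_{h\to\infty}h^{9/5}KL_{D,h}$ exists, and*

$$\lim_{D\to\infty}K_D=\frac{\kappa_2}{24\sqrt{2\pi}}\Big(\frac53\,6^{5/6}\,\Gamma(5/6)\Big)^{9/5}\sum_{i=1}^p\frac{\lambda_i^2}{1-\lambda_i^2}.$$

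*Proof.* Let $f$ be the conditioned density and $g_i$ its marginals. Let $J_i(y)$ be the integral of $(\partial_if)^2/f$ over the section $y_i=y$ of the cube. Expand $f$ to first order on each product cell, as in (2). The mixed terms integrate to zero. If $w_i$ denotes the bin length in coordinate $i$, this gives

$$KL_{D,h}=\frac1{24}\sum_i\int_{-D}^Dw_i^2\,\big(J_i+O(\max_k\sup w_k)\big)\,dy.$$

Let $\varphi$ be the standard normal density. The function $g_i/\varphi$ is even. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa (1973)). Hence $(\log g_i)''\le-1$, and the only critical point of $g_i$ is the origin, of order 2. By (5), (6) and (9),

$$K_D=\frac{\kappa_2}{24}\sum_iJ_i(0)\left[\frac53\Big(\frac{g_i(0)}{g_i''(0)^2}\Big)^{1/3}\int_{-D}^D\Big(\frac{g_i'^2}{g_i}\Big)^{1/3}dy\right]^{9/5}.$$

Let $\Omega$ be the precision matrix of the unconditioned vector. The variable $(\Omega Y)_i$ has variance $\Omega_{ii}=1/(1-\lambda_i^2)$ and covariance 1 with $Y_i$. Therefore, as $D\to\infty$,

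$$J_i(y)\to\varphi(y)\,\mathbb E\big[(\Omega Y)_i^2\mid Y_i=y\big]=\varphi(y)\Big(y^2+\frac{\lambda_i^2}{1-\lambda_i^2}\Big).$$

Moreover $g_i$ and its first two derivatives converge pointwise to those of $\varphi$. For $D\ge1$, the Cauchy-Schwarz inequality gives $g_i'^2/g_i\le J_i\le C(1+y^2)\varphi$, with $C$ independent of $D$. Dominated convergence and $\int_{\mathbb R}|y|^{2/3}e^{-y^2/6}dy=6^{5/6}\Gamma(5/6)$ give the result. □

Numerically, the factor in front of the sum is about $6.74$.

## 4 Conclusions and future work

Under the hypotheses of Theorem 4, the improvement observed by Marella et al. (2015) is an improvement in the rate of convergence. The exponent is fixed by the flattest critical point of the marginal, and not by the overall strength of the dependence. That strength enters the constant, and for Gaussian networks Corollary 10 makes its role explicit.

The results also call for care in reading $PV$. Equal bins already attain the rate $h^{-2}$ without using the parent. The gap in rate arises because the marginal criterion places its widest bins where $g$ is flat, although $P(X\mid Y=y)$ may still vary there. The proof of Theorem 4 shows how to repair this by moving a fraction of the cuts towards the critical points, and the repair is optimal up to constants.

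Our statements are asymptotic, and the factor $h^{1/5}$ grows slowly, so they do not predict the values obtained with ten bins. Three questions remain open: (i) the exact constant when the largest order $q$ is odd, where the reflection in Theorem 8 is not available; (ii) densities that vanish, or whose range grows with $h$; (iii) the corresponding rates when exact minimization is replaced by greedy removal of cuts.
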